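# A Short Proof of the Consistency of Principal Component Covariance Estimation with High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aït-Sahalia and Xiu established convergence rates for a principal component estimator of a large integrated covariance matrix and of its inverse. We derive both results from one exact matrix identity, which writes the principal component residual as the noise matrix placed between two projections. The proof needs no eigenvector perturbation theorem, no estimates of factors or loadings, and no Woodbury expansion. Its one probabilistic input is an entrywise bound on the realized covariance matrix, which we also prove. The assumptions are weaker than the original ones and the rates are sharper.

**Keywords:** approximate factor model, high-frequency data, PCA, oblique projection, precision matrix, low rank plus sparse

## 1 Introduction

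When a few common factors drive many asset returns, the covariance matrix splits as $\Sigma=L+\Gamma$, with $L$ of low rank and $\Gamma$ comparatively small (Chamberlain and Rothschild, 1983). It is then natural to estimate $L$ by the leading principal components of a sample covariance matrix $\widehat\Sigma$, and $\Gamma$ by a sparse version of what remains. Fan, Liao, and Mincheva (2013) justify this procedure in discrete time. Aït-Sahalia and Xiu (2015), henceforth AX, do so for continuous Itô semimartingales observed at high frequency. The main results of AX, their Theorems 3 and 4, bound the entrywise error of the estimator and the operator norm error of its inverse.

This paper gives a short proof of these results. Put $N=\widehat\Sigma-L$. Let $P$ be the orthogonal projection on the leading eigenvectors of $\widehat\Sigma$, and let $T$ be the oblique projection on the range of $L$ that has the same kernel as $P$. The residual $\widehat\Gamma=\widehat\Sigma(I-P)$ is annihilated by $T$, and $L$ is annihilated by $I-T$. Therefore

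$$\widehat\Gamma=(I-T)\,N\,(I-P).\tag{1}$$

In dimension $d$, the entries of $P$ and $T$ are of order $1/d$. So $\widehat\Gamma$ differs from $N$ only by weighted averages of entries of $N$, and these averages are small. This gives the entrywise bound. Substituting the same identity into the formula for a difference of two inverses gives the bound for the precision matrix.

The proof in AX first estimates the loadings and factors up to a rotation, then the idiosyncratic increments, and then the two parts of $\Sigma$. For the inverse, it applies the Woodbury formula twice and bounds a six-term expansion. Their identification theorem rests on a separate argument using Davis and Kahan (1970). Identity (1) replaces all of these steps.

The most economical earlier route that we know combines two papers. Fan, Liu, and Wang (2018) separate the deterministic analysis from the probabilistic one. For bounded $\|\Gamma\|$ and distinct leading eigenvalues, they reduce the problem to three entrywise conditions, on the covariance matrix, its eigenvalues, and its eigenvectors. Fan, Wang, and Zhong (2018) obtain the eigenvector condition from an $\ell_\infty$ perturbation theorem, whose proof carries much of the difficulty. See Fan and Kim (2018) for related work with high-frequency data. We borrow the separation from the first paper, and from the second the idea of measuring $N$ by its largest absolute row sum. An entrywise rate like ours can also be reached by their method. Our contribution is to dispense with the perturbation theorem, since we never compare two sets of eigenvectors.

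In related work, Bai and Ng (2020) simplify the theory of average errors and limit distributions for estimated factors. Habibnia and Kazemzadeh (2026, Section 2.4) state entrywise bounds that allow tied eigenvalues when $\|\Gamma\|$ is bounded, with the population principal components as an intermediate step. Their proofs are in a supplement that we have not examined.

The ingredients of (1) are classical. The relation $TL=L$ is the exactness of the Nyström, or CUR, formula for a low-rank matrix; see Hamm and Huang (2021). The identity resembles the first-order expansion of a truncated singular value decomposition (Vu, Chunikhina, and Raich, 2021), but our choice of projections leaves no remainder. Bounding eigenvector entries by the diagonal of the matrix is a familiar device in factor analysis; see, e.g., Barigozzi and Cho (2020). We are not aware of an earlier use of (1) for the present problem.

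Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix. We keep the theorem numbers of AX and include their other three theorems, which follow with little extra work. The proofs of Theorems 3 and 4 do not depend on those three.

## 2 Model Setup and Assumptions

For a matrix $A$, let $\|A\|$, $\|A\|_{\rm F}$, $\|A\|_{\rm MAX}$ and $\|A\|_\infty$ denote the operator norm, the Frobenius norm, the largest absolute entry, and the largest absolute row sum. We have

$$\|AB\|_{\rm MAX}\le\|A\|_\infty\|B\|_{\rm MAX},\qquad\text{and}\qquad\|A\|\le\|A\|_\infty\ \text{ if $A$ is symmetric}.$$

The eigenvalues $\lambda_j(A)$ of a symmetric matrix are listed in decreasing order. Weyl's inequality states that $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$ for symmetric $A$ and $B$. We write $A_r$ for the sum of the first $r$ terms in a spectral decomposition of $A$, and $A\succeq B$ when $A-B$ is positive semidefinite.

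A $d$-dimensional log price process

$$Y_s=\beta X_s+Z_s$$

is observed at times $i\Delta_n$, $0\le i\le n=\lfloor t/\Delta_n\rfloor$. The $r$ factors $X$ are latent, and $\beta$ is a constant $d\times r$ matrix. The horizon $t$ and the number $r$ are fixed, while $\Delta_n\to0$ and $d\to\infty$.

**Assumption 1.** *For independent Brownian motions $W$ and $W'$ on a filtered space $(\Omega,\mathcal F,\{\mathcal F_s\},\mathbb P)$,*

$$dX_s=h_s\,ds+\eta_s\,dW_s,\qquad dZ_s=f_s\,ds+\gamma_s\,dW'_s,$$

*with progressively measurable coefficients. One locally bounded process, the same for every $d$, dominates the absolute values of all entries of $h_s$, $f_s$, $e_s=\eta_s\eta_s^\intercal$ and $g_s=\gamma_s\gamma_s^\intercal$. Also, $\|\beta\|_{\rm MAX}$ is bounded uniformly in $d$.*

**Assumption 2.** *The quadratic covariation $[X_j,Z_k]$ vanishes for all $j$ and $k$.*

The matrix to be estimated is then

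$$\Sigma=t^{-1}[Y,Y]_t=L+\Gamma,\qquad L=\beta\mathrm E\beta^\intercal,\quad \mathrm E=\frac1t\int_0^te_s\,ds,\quad\Gamma=\frac1t\int_0^tg_s\,ds.$$

In the next two assumptions, $\underline\lambda>0$ does not depend on $d$. It may be random.

**Assumption 3.** *Almost surely, $\lambda_{\min}(\Gamma)\ge\underline\lambda$, and $\Gamma$ vanishes outside a known symmetric set $S$ of positions, at most $m_d$ of which lie in any one row.*

**Assumption 4.** *Almost surely, $\lambda_{\min}(\mathrm E)\ge\underline\lambda$. Also, $\|d^{-1}\beta^\intercal\beta-I_r\|\to0$.*

These conditions follow from those of AX, who further require $\Gamma$ to be block diagonal and $\mathrm E$ to have distinct eigenvalues. For all large $d$ they give

$$\|L\|_{\rm MAX}\le r^2\|\beta\|_{\rm MAX}^2\|\mathrm E\|_{\rm MAX},\qquad\|\Gamma\|_\infty\le m_d\|\Gamma\|_{\rm MAX},\qquad\lambda_r(L)\ge\underline\lambda\,d/2,\tag{2}$$

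where the last bound uses $L\succeq\underline\lambda\beta\beta^\intercal$. Under Assumption 1, $\|\mathrm E\|_{\rm MAX}$ and $\|\Gamma\|_{\rm MAX}$ are $O_p(1)$.

## 3 Econometric Analysis

### 3.1 Identification

In high dimension, $\Sigma$ nearly determines its two parts.

**Theorem 1.** *Let Assumptions 3 and 4 hold, let $\|\beta\|_{\rm MAX}$, $\|\mathrm E\|_{\rm MAX}$ and $\|\Gamma\|_{\rm MAX}$ be at most a constant $K_0$, and let $m_d/d\to0$. Almost surely, for all large $d$,*

$$\|\Sigma_r-L\|_{\rm MAX}=\|(\Sigma-\Sigma_r)-\Gamma\|_{\rm MAX}\le C\,m_d/d,$$

*where $C$ depends only on $r$, $K_0$ and $\underline\lambda$. If also $d^{-1/2}m_d\to0$, then for all large $d$,*

$$r=\arg\min_{1\le j\le d}\big(d^{-1}\lambda_j(\Sigma)+jd^{-1/2}m_d\big)-1.$$

AX obtain the bound $Cd^{-1/2}m_d$. Their proof also uses the bound on $\beta$, which they list under Assumption 1.

The order $m_d/d$ cannot be improved. Take $r=1$, $\mathrm E=1$ and $\beta=(1,\dots,1)^\intercal$, and let $\Gamma-I$ be block diagonal with $m_d\times m_d$ blocks of ones. Then $\beta$ is the leading eigenvector of $\Sigma$, with eigenvalue $d+m_d+1$, and every entry of $\Sigma_1-L$ equals $(m_d+1)/d$.

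### 3.2 Estimation Procedure

The estimators are those of AX. Let $\mathcal Y$ be the $d\times n$ matrix with columns $\Delta_i^nY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$, and define $\mathcal X$ and $\mathcal Z$ in the same way. Given an estimate $\widehat r$ of $r$, set

$$\widehat\Sigma=t^{-1}\mathcal Y\mathcal Y^\intercal,\qquad\widehat L=\widehat\Sigma_{\widehat r},\qquad\widehat\Gamma=\widehat\Sigma-\widehat L,$$

$$\widehat\Gamma^S=\big(\widehat\Gamma_{kl}1_{(k,l)\in S}\big),\qquad\widehat\Sigma^S=\widehat L+\widehat\Gamma^S.$$

If the columns of $U$ are the first $\widehat r$ orthonormal eigenvectors of $\widehat\Sigma$, the estimated loadings and factor increments are $F=d^{1/2}U$ and $G=d^{-1}F^\intercal\mathcal Y$. For a penalty $\rho_n>0$ and a bound $r+1\le r_{\max}\le d$, one may take

$$\widehat r=\arg\min_{1\le j\le r_{\max}}\big(d^{-1}\lambda_j(\widehat\Sigma)+j\rho_n\big)-1.\tag{3}$$

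### 3.3 Asymptotic Theory

Write

$$\omega_n=(\Delta_n\log d)^{1/2}+m_d/d.$$

**Theorem 2.** *Let Assumptions 1–4 hold, with $\rho_n\to0$ and $\rho_n/\omega_n\to\infty$. Then the estimator (3) satisfies $\mathbb P(\widehat r=r)\to1$.*

The next two theorems are the main results. They hold for any consistent $\widehat r$.

**Theorem 3.** *Let Assumptions 1–4 hold, with $\omega_n\to0$ and $\mathbb P(\widehat r=r)\to1$. Then*

$$\|\widehat\Gamma^S-\Gamma\|_{\rm MAX}=O_p(\omega_n)\qquad\text{and}\qquad\|\widehat\Sigma^S-\Sigma\|_{\rm MAX}=O_p(\omega_n).$$

**Theorem 4.** *Under the conditions of Theorem 3, $\|\widehat\Gamma^S-\Gamma\|=O_p(m_d\omega_n)$. If also $m_d\omega_n\to0$, then $\lambda_{\min}(\widehat\Sigma^S)\ge\underline\lambda/2$ with probability tending to one, and*

$$\|(\widehat\Sigma^S)^{-1}-\Sigma^{-1}\|=O_p(m_d\omega_n).$$

To compare with AX, put $\omega_n'=(\Delta_n\log d)^{1/2}+d^{-1/2}m_d$, so that $\omega_n\le\omega_n'$. Assuming $\omega_n'\to0$, they obtain the rate $\omega_n'$ in Theorem 3 and the rate $m_d\omega_n'$ for $\|\widehat\Gamma^S-\Gamma\|$. Assuming $m_d\omega_n'\to0$, they obtain the rate $m_d^3\omega_n'$ in probability for the inverse. Each of their statements therefore follows from ours.

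The factors and loadings play no part in our proofs of these results. Their consistency can be deduced afterwards.

**Theorem 5.** *Under the conditions of Theorem 3, there is an $r\times r$ matrix $H$, invertible with probability tending to one, such that $\|HH^\intercal-I_r\|=\|H^\intercal H-I_r\|=o_p(1)$ and*

$$\|F-\beta H\|_{\rm MAX}=O_p(\omega_n),\qquad\|G-H^{-1}\mathcal X\|=O_p\big((\Delta_n\log d)^{1/2}+(m_d/d)^{1/2}\big).$$

Since $m_d\ge1$, both rates are at most $\omega_n'$, which is the rate in AX.

## 4 Conclusion

The consistency of the principal component covariance estimator and of its inverse follows from identity (1) and one concentration bound. Theorems 2–4 use only that $\widehat\Sigma$ is positive semidefinite and entrywise close to $\Sigma$. They therefore hold for any other initial estimator with these two properties, with its entrywise rate in place of $(\Delta_n\log d)^{1/2}$.

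## Appendix A Mathematical Proofs

### Appendix A.1 Proof of Theorem 1

We begin with the deterministic lemma behind identity (1).

**Lemma 1.** *Let $A$ and $L$ be positive semidefinite $d\times d$ matrices, with $L$ of rank $r$. Put $N=A-L$ and $\delta=\|N\|_\infty/d$. Suppose that, for some $K\ge1$,*

$$\|A\|_{\rm MAX}\le K,\qquad\|L\|_{\rm MAX}\le K,\qquad\lambda_r(L)\ge3d/K,\qquad\delta\le1/K.\tag{A.1}$$

*Then*

*(i) $\|A_r-L\|_{\rm MAX}\le3K^4\delta$;*

*(ii) $A_r-L=LV_1+V_2A_r$ for some matrices with $\|V_1\|,\|V_2\|\le K\delta$.*

*Proof.* Write $A_r=U\Lambda U^\intercal$ and $L=BB^\intercal$, where $U$ and $B$ are $d\times r$, $U^\intercal U=I_r$, and $\Lambda$ is diagonal. Since $\|N\|\le d\delta\le d/K$, Weyl's inequality gives $\Lambda\succeq(2d/K)I_r$. Hence

$$(U^\intercal B)(U^\intercal B)^\intercal=U^\intercal LU=\Lambda-U^\intercal NU\succeq(d/K)I_r.$$

So the square matrix $U^\intercal B$ has an inverse of norm at most $(K/d)^{1/2}$, and we may define

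$$P=UU^\intercal,\qquad T=B(U^\intercal B)^{-1}U^\intercal.$$

From $TB=B$ we get $(I-T)L=0$. From $U^\intercal(A-A_r)=0$ we get $T(A-A_r)=0$. Since $A-A_r=A(I-P)$, it follows that

$$A-A_r=(I-T)A(I-P)=(I-T)N(I-P).$$

Subtracting this from $A-L=N$ gives

$$A_r-L=TN+NP-TNP.\tag{A.2}$$

(i) The $k$th row of $B$ has squared length $L_{kk}\le K$. The $k$th row $u_k$ of $U$ satisfies $(d/K)\|u_k\|^2\le(A_r)_{kk}\le A_{kk}\le K$. By the Cauchy–Schwarz inequality,

$$\|u_k\|\le Kd^{-1/2},\qquad\|P\|_{\rm MAX}\le K^2/d,\qquad\|T\|_{\rm MAX}\le K^2/d.\tag{A.3}$$

Every row and column of $N$ has absolute sum at most $d\delta$. So the entries of $TN$ and $NP$ are bounded by $K^2\delta$, and those of $T(NP)$ by $K^4\delta$.

(ii) We have $T=LU(U^\intercal LU)^{-1}U^\intercal$ and $P=U\Lambda^{-1}U^\intercal A_r$. Thus (A.2) has the stated form, with

$$V_1=U(U^\intercal LU)^{-1}U^\intercal N(I-P),\qquad V_2=NU\Lambda^{-1}U^\intercal.$$

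Both norms are at most $(K/d)\|N\|\le K\delta$. □

*Proof of Theorem 1.* Take $A=\Sigma$, so that $N=\Gamma$ and $\delta\le K_0m_d/d\to0$. By (2), condition (A.1) holds for all large $d$, with $K$ depending only on $r$, $K_0$ and $\underline\lambda$. Lemma 1(i) gives the first claim.

For the second claim, let $A$ be any matrix as in Lemma 1, and put $\phi(j)=d^{-1}\lambda_j(A)+j\rho$ with $\rho>0$. By Weyl's inequality, $d^{-1}\lambda_j(A)$ is at least $2/K$ for $j\le r$, and lies in $[0,\delta]$ for $j>r$. So $\phi(j)-\phi(r+1)$ is at least $1/K-r\rho$ for $j\le r$, and at least $\rho-\delta$ for $j>r+1$. Therefore

$$\delta<\rho<1/(rK)\quad\Longrightarrow\quad r+1\text{ is the unique minimizer of }\phi.\tag{A.4}$$

For $A=\Sigma$ and $\rho=d^{-1/2}m_d\to0$, this condition holds for all large $d$. □

### Appendix A.2 Proof of Theorem 2

The next bound is of a known type; AX take their version from Fan, Furger, and Xiu (2016). We prove it by the standard exponential moment method.

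**Lemma 2.** *Under Assumptions 1 and 2, if $\Delta_n\log d\to0$, then $\|\widehat\Sigma-\Sigma\|_{\rm MAX}=O_p((\Delta_n\log d)^{1/2})$.*

*Proof.* Write $dY_s=b_s\,ds+dM_s$, where $M$ is a continuous local martingale with $d[M,M]_s=c_s\,ds$ and $c_s=\beta e_s\beta^\intercal+g_s$. By Assumption 1, the entries of $b$ and $c$ are bounded by a constant $\kappa$ up to a stopping time that exceeds $t$ with probability as close to one as we wish. Neither $\kappa$ nor this time depends on $d$ or $n$. Stopping $Y$ there, we may assume within this proof that the bound holds throughout.

Let $\mathbb E_i$ denote expectation given $\mathcal F_{(i-1)\Delta_n}$, and put $x_{ki}=\Delta_i^nM_k/(4\kappa\Delta_n)^{1/2}$. For real $\theta$, the process $\exp(\theta M_k-\theta^2[M_k,M_k]/2)$ is a supermartingale. Hence $\mathbb E_ie^{ax_{ki}}\le e^{a^2/8}$ for all real $a$. Setting $a=\sqrt2z$ and integrating against the standard normal density in $z$ gives $\mathbb E_ie^{x_{ki}^2}\le\sqrt2$.

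Fix $k$ and $l$, and let

$$\zeta_i=x_{ki}x_{li}-\Delta_i^n[M_k,M_l]/(4\kappa\Delta_n).$$

Then $\mathbb E_i\zeta_i=0$ and $|\zeta_i|\le(x_{ki}^2+x_{li}^2)/2+1/4$, so $\mathbb E_ie^{|\zeta_i|}\le\sqrt2e^{1/4}<2$. For $|u|\le1$, the power series gives $e^{u\zeta}\le1+u\zeta+u^2e^{|\zeta|}$, and hence $\mathbb E_ie^{u\zeta_i}\le e^{2u^2}$. Iterating over $i$ and applying Markov's inequality with $u=\pm(n^{-1}\log d)^{1/2}\to0$, we obtain

$$\mathbb P\Big(\Big|\sum_{i=1}^n\zeta_i\Big|>5(n\log d)^{1/2}\Big)\le2e^{2\log d-5\log d}=2d^{-3}.$$

By a union bound, with probability at least $1-2/d$,

$$\max_{k,l}\Big|\sum_{i=1}^n\Delta_i^nM_k\,\Delta_i^nM_l-\int_0^{n\Delta_n}c_{kl,s}\,ds\Big|\le20\kappa(t\Delta_n\log d)^{1/2}.$$

On this event, $\max_k\sum_i(\Delta_i^nM_k)^2=O(1)$. The squared drift increments of each coordinate sum to at most $\kappa^2t\Delta_n$. By Cauchy–Schwarz, replacing $M$ by $Y$ therefore changes the sums by $O(\Delta_n^{1/2})$, uniformly in $k$ and $l$. Extending the integral to $t$ changes it by at most $\kappa\Delta_n$. □

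From now on we take $A=\widehat\Sigma$, so that $N=(\widehat\Sigma-\Sigma)+\Gamma$. In each remaining theorem $\omega_n\to0$. By Lemma 2 and (2),

$$\delta\le\|\widehat\Sigma-\Sigma\|_{\rm MAX}+d^{-1}m_d\|\Gamma\|_{\rm MAX}=O_p(\omega_n),\tag{A.5}$$

and

$$K:=\max\big\{1,\ \|\widehat\Sigma\|_{\rm MAX},\ \|L\|_{\rm MAX},\ 6/\underline\lambda\big\}=O_p(1).$$

So (A.1) holds for this $K$ with probability tending to one.

*Proof of Theorem 2.* By (A.5) and the conditions on $\rho_n$, we have $\delta<\rho_n<1/(rK)$ with probability tending to one. Apply (A.4). □

### Appendix A.3 Proof of Theorem 3

Here and below we work on the event that (A.1) holds and $\widehat r=r$. Its probability tends to one, and on it $\widehat L=A_r$.

Lemma 1(i) and (A.5) give $\|\widehat L-L\|_{\rm MAX}=O_p(\omega_n)$. By Lemma 2, the same bound holds for $\widehat\Gamma-\Gamma=(\widehat\Sigma-\Sigma)-(\widehat L-L)$. It then holds for $\widehat\Gamma^S-\Gamma$, which equals $\widehat\Gamma-\Gamma$ on $S$ and vanishes elsewhere. Hence it holds for $\widehat\Sigma^S-\Sigma=(\widehat L-L)+(\widehat\Gamma^S-\Gamma)$. □

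### Appendix A.4 Proof of Theorem 4

The symmetric matrix $\widehat\Gamma^S-\Gamma$ has at most $m_d$ nonzero entries in each row. By Theorem 3,

$$\|\widehat\Gamma^S-\Gamma\|\le m_d\|\widehat\Gamma^S-\Gamma\|_{\rm MAX}=O_p(m_d\omega_n).$$

Suppose that $m_d\omega_n\to0$. Then $\widehat\Sigma^S\succeq\widehat\Gamma^S\succeq(\underline\lambda/2)I$ with probability tending to one. Also $\Sigma\succeq\Gamma\succeq\underline\lambda I$. So $\Theta=\Sigma^{-1}$ and $\widehat\Theta=(\widehat\Sigma^S)^{-1}$ have norms $O_p(1)$.

Since $\Theta L=I-\Theta\Gamma$ and $\widehat L\widehat\Theta=I-\widehat\Gamma^S\widehat\Theta$, Lemma 1(ii) yields

$$\begin{aligned}\Theta-\widehat\Theta&=\Theta(\widehat\Sigma^S-\Sigma)\widehat\Theta\\&=\Theta(\widehat\Gamma^S-\Gamma)\widehat\Theta+(I-\Theta\Gamma)V_1\widehat\Theta+\Theta V_2(I-\widehat\Gamma^S\widehat\Theta).\end{aligned}$$

The norms of $\Gamma$ and $\widehat\Gamma^S$ are $O_p(m_d)$, and those of $V_1$ and $V_2$ are $O_p(\omega_n)$. Each of the three terms therefore has norm $O_p(m_d\omega_n)$. □

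### Appendix A.5 Proof of Theorem 5

Take $B=\beta\mathrm E^{1/2}$ in the proof of Lemma 1, so that $U^\intercal\beta$ is invertible and $T=\beta(U^\intercal\beta)^{-1}U^\intercal$. Set $H=(d^{-1}F^\intercal\beta)^{-1}$. This is the analogue for loadings of the rotation $H_{NT,3}$ of Bai and Ng (2020).

We have $TF=\beta H$, $F=\widehat\Sigma F\Lambda^{-1}$ and $(I-T)L=0$, so

$$F-\beta H=(I-T)NF\Lambda^{-1}.$$

By (A.3), $\|I-T\|_\infty\le1+K^2$ and $\|F\|_{\rm MAX}\le K$. The diagonal matrix $\Lambda^{-1}$ has entries at most $K/d$. Thus

$$\|F-\beta H\|_{\rm MAX}\le(1+K^2)K^2\delta=O_p(\omega_n).$$

It follows that $\|U-d^{-1/2}\beta H\|=o_p(1)$, and so $H^\intercal(d^{-1}\beta^\intercal\beta)H=I_r+o_p(1)$. Assumption 4 now gives $\|H\|=O_p(1)$ and $\|H^\intercal H-I_r\|=o_p(1)$. This last norm equals $\|HH^\intercal-I_r\|$, because $HH^\intercal$ and $H^\intercal H$ have the same eigenvalues.

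Next, $\mathcal Y=\beta\mathcal X+\mathcal Z$ gives

$$G-H^{-1}\mathcal X=d^{-1}F^\intercal\mathcal Z=d^{-1}(F-\beta H)^\intercal\mathcal Z+H^\intercal(d^{-1}\beta^\intercal\mathcal Z).$$

Lemma 2 with $\beta=0$ shows that $\|\mathcal Z\|_{\rm F}^2=O_p(d)$. So the first term on the right has norm $O_p(\omega_n)$.

For the second term, let $v$ be a column of $\beta$. The process $d^{-1}v^\intercal Z$ has a drift coefficient that is $O_p(1)$ uniformly on $[0,t]$, so its squared drift increments sum to $O_p(\Delta_n)$. Its local martingale part $J$ satisfies $[J,J]_t=td^{-2}v^\intercal\Gamma v=O_p(m_d/d)$. Stopping $J$ when $[J,J]$ reaches $y$ and applying Markov's inequality gives, for $x,y>0$,

$$\mathbb P\Big(\sum_{i=1}^n(\Delta_i^nJ)^2>x\Big)\le\frac yx+\mathbb P\big([J,J]_t\ge y\big).$$

So $\sum_i(\Delta_i^nJ)^2=O_p(m_d/d)$. Summing over the $r$ columns gives $\|d^{-1}\beta^\intercal\mathcal Z\|_{\rm F}^2=O_p(\Delta_n+m_d/d)$. Since $m_d/d\le(m_d/d)^{1/2}$, the two terms together have the stated rate. □
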